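\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\wm}{w_{\min}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{condA}{Condition A}

\begin{document}

\title{Heavy-traffic Delay Optimality of Join-Below-Threshold with Inexact Service Rates: Matching Bounds on the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pull-based Join-Below-Threshold policy in a discrete-time system with a fixed number of servers and bounded i.i.d.\ arrivals and services. Arrivals go to a random server whose queue is below a threshold $r$, or to a random server if there is none. Zhou, Tan and Shroff proved that a threshold of order $\log(1/\epsilon)$, where $\epsilon$ is the spare capacity, is heavy-traffic delay optimal when these random choices are weighted by the exact service rates. We determine how far the need for exact rates can be removed. If the weights have error $\delta$, then stability requires $r\ge K_1\log(\delta/\epsilon)$, and delay optimality holds whenever $r-K_2\log(1+\delta/\epsilon)\to\infty$ and $r=o(1/\epsilon)$. Thus a logarithmic threshold needs no knowledge of the rates, and under any fixed error no smaller order is possible. For a fixed error we also find the exact constant, provided that the servers other than the most overweighted ones have equal weights and one of them dominates the rest in a moment generating function order. This covers systems with two server types and type-dependent weights, and unweighted routing to Bernoulli or deterministic servers of arbitrary unequal speeds. With $\theta$ the value of an explicit convex program, the threshold $K\log(1/\epsilon)$ is unstable for $K<1/\theta$ and heavy-traffic delay optimal for $K>1/\theta$.
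\end{abstract}

\section{Introduction}

We study a dispatcher that feeds $N$ parallel queues with service rates $\mu_1,\dots,\mu_N$. Tasks arrive at rate $\lambda=\sum_n\mu_n-\epsilon$ and cannot be moved once they are assigned. A policy is heavy-traffic delay optimal if, as $\epsilon\downarrow0$, its steady-state mean delay is asymptotically that of one server with the combined capacity of all $N$.

Pull-based policies aim at this performance without querying the servers. Under Join-Below-Threshold (JBT), a server notifies the dispatcher when its queue is shorter than $r$. The dispatcher chooses at random among such servers, and among all servers if there is none. The case $r=1$ is Join-Idle-Queue~\cite{lu,stolyar}. Zhou, Tan and Shroff~\cite{zts} proved that JBT is heavy-traffic delay optimal if $r=o(1/\epsilon)$ and $r\ge K\log(1/\epsilon)$ for a large enough $K$, which answers a question of Kelly and Laws~\cite{kl}. They conjectured that logarithmic growth is also necessary.

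Their theorem requires every random choice to be weighted by the true service rates. With these weights, random routing alone stabilizes the system, and the threshold only has to improve the delay. In heavy traffic this is a demanding assumption, because an error of order $\epsilon$ in the weights can make random routing unstable. The threshold must then provide stability as well. This leads to the following question: \emph{how large must the threshold be when the dispatcher's weights are not exactly proportional to the service rates?} We answer it in the model of~\cite{zts}, with $N$ fixed and bounded i.i.d.\ arrivals and services. Our contributions are as follows.

\begin{itemize}
\item We prove a lower bound. If the weights have error $\delta$, then stability requires $r\ge K_1\log(\delta/\epsilon)$ (Theorem~\ref{thm:nec}). Hence the logarithm conjectured in~\cite{zts} is necessary under any fixed error, however small.

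\item We match this bound up to a constant factor and a term that diverges arbitrarily slowly. JBT is heavy-traffic delay optimal if $r-K_2\log(1+\delta/\epsilon)\to\infty$ and $r=o(1/\epsilon)$ (Theorem~\ref{thm:suf}). In particular, the sufficient condition of~\cite{zts} holds, with a different constant, for a dispatcher that knows nothing about the rates.

\item Our main result is the exact constant for a fixed error (Theorem~\ref{thm:sharp}). It needs a condition on the weights and service laws, Condition A, which holds for example with two server types, and for unweighted routing to Bernoulli or deterministic servers of unequal speeds. At $r\approx\theta^{-1}\log(1/\epsilon)$, where $\theta$ solves a convex program, the system passes from instability to delay optimality. There is no interval of constants in which it is stable but suboptimal.
\end{itemize}

\subsection{Related Work}

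Apart from~\cite{zts}, the closest work is by Teh and Ward~\cite{tw}. They consider two exponential servers and send all arrivals to the first unless the second is below a threshold. They give necessary and sufficient logarithmic growth conditions for a reflected Brownian limit, for its positive recurrence and for asymptotic optimality. The discovery that biased default routing has a critical logarithmic threshold is therefore theirs. We treat any number of servers, general bounded distributions, the steady state and errors that vary with $\epsilon$. The main new difficulty is that several servers can be below the threshold together and compete for arrivals, so the critical constant is no longer that of a one-dimensional random walk. Logarithmic thresholds also appear in scheduling~\cite{bw}.

The JBT name comes from~\cite{zwtss}, where the threshold is updated by sampling and the heterogeneous version again uses the true rates. That paper also records that Join-Idle-Queue is not throughput optimal for a fixed number of heterogeneous servers. Other ways of coping with unknown or unequal rates include remembering the last idle server~\cite{pi}, trading memory for messages~\cite{gtz} and learning the rates~\cite{vk}. Luo and Zubeldia~\cite{lz} study stability and heavy-traffic optimality for policies that compare scaled queue lengths. You~\cite{you} analyzes threshold priority rules for many homogeneous servers. To our knowledge, none of these works determines the threshold that JBT needs under inexact weights.

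Our upper bounds use the drift method of Eryilmaz and Srikant~\cite{es}. We correct the quadratic Lyapunov function by means of a chain in which one queue is infinite, an idea in the tradition of induced chains~\cite{fmm}. For the exact constant, we view the shortfalls below the threshold as the queues of a randomized generalized processor sharing system. Tail bounds and large deviations for the deterministic form of that discipline are studied in~\cite{ztk,dr,bpt}. Those works guided the form of our exponent, but we use no result from them.

\subsection{Notations}

Let $\NN=\{1,\dots,N\}$ and $x^+=\max(x,0)$. For a vector $x$ and a set $J$, write $x(J)=\sum_{n\in J}x_n$, and let $\mu_\Sigma=\mu(\NN)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $N$, on the arrival and service laws and on the bound $\wm$ below, and in the proof of Theorem~\ref{thm:sharp} also on the fixed weights. They never depend on $\epsilon$, $r$ or the state.

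\section{System Model and Preliminaries}

\subsection{System model}

Time is slotted and there are $N\ge2$ servers with infinite buffers. All tasks that arrive in a slot form one batch, possibly empty, which is sent to a single server.

\subsubsection{Arrival and Service}

The batch sizes $A(t)$ and the offered services $S_n(t)$ form mutually independent i.i.d.\ sequences with values in $\{0,1,\dots,b\}$, for a fixed $b$. The law of $S_n$ is fixed and has mean $\mu_n>0$. The law of $A$ depends on $\epsilon$ and has mean $\lambda=\mu_\Sigma-\epsilon$. As $\epsilon\downarrow0$ it converges to the law of a variable $A^0$ with $\PP(A^0=0)>0$. We always take $\epsilon$ small enough that $\PP(A=0)\ge c$ and $\epsilon\le\min_n\mu_n/2$. Put
\[
\zeta_\epsilon=\E\Big(A-\sum_nS_n\Big)^2,\qquad
\zeta=\lim_{\epsilon\downarrow0}\zeta_\epsilon=\operatorname{Var}A^0+\sum_n\operatorname{Var}S_n .
\]

\subsubsection{Queue Dynamics}

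Let $A_n(t)=A(t)$ if server $n$ is chosen in slot $t$, and $A_n(t)=0$ otherwise. Then
\[
Q_n(t+1)=Q_n(t)+A_n(t)-S_n(t)+U_n(t),
\]
where $U_n(t)=(S_n(t)-Q_n(t)-A_n(t))^+$ is the unused service. It vanishes unless $Q_n(t)<b$.

\subsection{Preliminaries}

Fix $\wm>0$. A \emph{weight vector} is a probability vector $w$ on $\NN$ with all entries at least $\wm$. Both $w$ and the integer threshold $r\ge1$ may depend on $\epsilon$.

\begin{definition}[JBT with weights $w$]
In state $q$, let $B=B(q)=\{n:q_n<r\}$. The batch is sent to server $n$ with probability
\[
p_n(q)=\frac{w_n\ind{n\in B}}{w(B)}\quad\text{if }B\ne\emptyset,\qquad p_n(q)=w_n\quad\text{if }B=\emptyset,
\]
independently of its size and of the services.
\end{definition}

As in the analysis in~\cite{zts}, the dispatcher's memory is the set of servers currently below the threshold. The policy analyzed there has $w_n=\mu_n/\mu_\Sigma$. A dispatcher with no information on the rates uses $w_n=1/N$. We measure the \emph{error} of the weights by
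\[
\delta=\max_n\rho_n-\min_n\rho_n,\qquad\text{where }\rho_n=\mu_n/w_n .
\]
Since $\sum_nw_n\rho_n=\mu_\Sigma$, the error is within constant factors of $\max_n|w_n-\mu_n/\mu_\Sigma|$. In particular $\delta\le C$.

The process $Q$ is a Markov chain that can reach the empty state from every state, so it has at most one stationary distribution. We call the system \emph{stable} if it has one, and we then write $\overline Q$ for a stationary vector. Let $W(q)=\sum_nq_n$. Comparison with a single pooled server gives $\liminf_{\epsilon\downarrow0}\epsilon\,\E W(\overline Q)\ge\zeta/2$; see~\cite{es} and~\cite[Lemma 1]{zts}.

\begin{definition}
The policy is \emph{heavy-traffic delay optimal} if the system is stable for all small $\epsilon$ and $\limsup_{\epsilon\downarrow0}\epsilon\,\E W(\overline Q)\le\zeta/2$.
\end{definition}

\section{Main Results}

We first give necessary and sufficient conditions that hold for all weight vectors. We then identify the exact constant.

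\subsection{Necessary condition}

\begin{theorem}\label{thm:nec}
There is a constant $K_1>0$ such that, for all small $\epsilon$ and every weight vector with $\delta>0$, stability implies
\[
r\ge K_1\log(\delta/\epsilon).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:nec}.
\end{proof}

The reason is a budget on unused service. Random routing overloads some server, so the memory must be nonempty for a fraction of time of order at least $\delta$. From any such state, a queue runs empty with probability at least $e^{-Cr}$. A stable system wastes exactly $\epsilon$ units of service per slot.

\subsection{Sufficient condition}

\begin{theorem}\label{thm:suf}
There are constants $K_2$, $C$ and $r_0$ with the following property. For all small $\epsilon$, every weight vector and every $r\ge r_0$ with $C\delta e^{-r/K_2}\le\epsilon$, the system is stable and
\begin{equation}\label{eq:mean}
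\E W(\overline Q)\le\frac{\zeta_\epsilon+C\,(\epsilon r+e^{-r/K_2})}{2\epsilon-C\delta e^{-r/K_2}} .
\end{equation}
Consequently, JBT is heavy-traffic delay optimal if $r-K_2\log(1+\delta/\epsilon)\to\infty$ and $r=o(1/\epsilon)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:suf}.
\end{proof}

Together, the two theorems give an exchange rate between threshold and precision. Up to constant factors, one unit of threshold replaces one bit of accuracy in the rates, until the accuracy reaches $\epsilon$.

\begin{remark}
The theorems also locate the range in which the conjecture of~\cite{zts} is true. If $\delta\ge\epsilon^{1-a}$ for a fixed $a>0$, a threshold of order $\log(1/\epsilon)$ is necessary, even for stability. If $\log(1+\delta/\epsilon)=o(\log(1/\epsilon))$, a sublogarithmic threshold suffices. The latter range includes the exact weights of~\cite{zts}, for which the conjecture therefore fails.
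\end{remark}

The proof in~\cite{zts} compares JBT with random routing to obtain stability and moment bounds. That comparison is unavailable here. Instead, we charge the service lost during a spell of nonempty memory to the state in which the spell began. This gives one Lyapunov function that proves both stability and~\eqref{eq:mean}.

\subsection{The exact constant}

Now let $w$ be fixed, with $\delta>0$. Split the servers into
\begin{equation}\label{eq:HF}
H=\{h:\rho_h=\min_n\rho_n\},\qquad F=\NN\setminus H .
\end{equation}
Both sets are nonempty. The servers in $H$ are the most overweighted ones. For uniform weights they are the slowest. For $a\ge0$ let
\[
\Lambda_n(a)=\log\E e^{aS_n},\qquad \varphi(a)=\E e^{-aA^0}.
\]

\begin{condA}
All servers in $F$ have the same weight. One of them, labelled $1$, satisfies $\Lambda_1'(a)\ge\Lambda_n'(a)$ for all $n\in F$ and $a\ge0$.
\end{condA}

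Given $\delta>0$, the condition holds in each of the following cases.
\begin{enumerate}[(i)]
\item There are two server types, with arbitrary service laws and weights that depend only on the type. This includes every two-server system.
\item The weights are uniform, and the services are all deterministic or all Bernoulli.
\item The weights are uniform, and each $S_n$ is a sum of $k_n$ independent copies of a common variable, as for servers with different numbers of cores.
\end{enumerate}
For $\alpha\in[0,\infty)^F$ and nonempty $B\subseteq F$, define the convex function
\[
\Gamma_B(\alpha)=\sum_{n\in F}\Lambda_n(\alpha_n)+\log\Big(\frac1{|B|}\sum_{n\in B}\varphi(\alpha_n)\Big),
\]
and set
\begin{equation}\label{eq:theta}
\theta=\max\big\{\alpha_1:\ \alpha\in[0,\infty)^F,\ \ \Gamma_B(\alpha)\le0\text{ for all }B\text{ with }1\in B\subseteq F\big\}.
\end{equation}

\begin{theorem}\label{thm:sharp}
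Let $w$ be fixed with $\delta>0$, and assume Condition A. Then $0<\theta<\infty$, and the following hold.
\begin{enumerate}
\item If $\limsup_{\epsilon\downarrow0}r/\log(1/\epsilon)<1/\theta$, the system is unstable for all small $\epsilon$.
\item If $\liminf_{\epsilon\downarrow0}r/\log(1/\epsilon)>1/\theta$, the system is stable for all small $\epsilon$. If also $r=o(1/\epsilon)$, then JBT is heavy-traffic delay optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:sharp}.
\end{proof}

To see where~\eqref{eq:theta} comes from, note that the backlog accumulates in $H$ while the queues in $F$ stay near $r$. Their shortfalls $r-Q_n$ behave like queues with the roles reversed: service fills them, and the arrival stream drains the nonempty ones in random order. Capacity is lost when a shortfall reaches $r$. The constraints in~\eqref{eq:theta} say that $\exp\sum_{n\in F}\alpha_n(r-Q_n)$ does not grow in mean while server $1$ is below the threshold, whichever servers of $F$ compete with it. We show that the best such function gives the true exponent.

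\begin{remark}
The constant depends on $w$ only through the set $H$. With two server types, a slight overestimate of one type's speed needs the same leading constant as a gross overestimate.
\end{remark}

\begin{remark}
If $F=\{1\}$, then $\theta$ is the positive root of $\E e^{\theta(S_1-A^0)}=1$. For larger $F$, competition matters. Take Bernoulli arrivals, uniform weights and Bernoulli servers with rates $(0.3,0.3,0.1)$. Optimizing over $\alpha_2$ shows that $x=e^\theta>1$ solves
\[
(0.7+0.3x)\Big(\sqrt{0.21+0.245/x}+\sqrt{0.105}\Big)^2=1,
\]
so $1/\theta\approx2.88$. Ignoring the second fast server would give $0.59$, and using the sum of the two shortfalls would give $3.27$.
\end{remark}

\section{Generalizations}

Parts of the proofs apply beyond the model above.

(i) \emph{Other rules for a nonempty memory.} The proof of Theorem~\ref{thm:nec} uses the routing probabilities only in states with $B=\emptyset$. The bound therefore holds for every state-dependent rule in the remaining states, including joining the shortest queue. It does not cover dispatchers that adapt their default split to the history, such as the one in~\cite{pi}.

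(ii) \emph{Arbitrary tie-breaking.} Lemma~\ref{lem:V0} below uses only two properties of the policy: the routing probabilities are a function of $B$, and they are supported on $B$ when $B\ne\emptyset$. By that lemma and Lemma~\ref{lem:basis}, every such rule satisfies~\eqref{eq:mean} with $\delta$ replaced by $1$. Hence all of them, including fixed priority orders, are heavy-traffic delay optimal with $r=\lceil K\log(1/\epsilon)\rceil$ and $K$ large.

(iii) \emph{Heavy tails.} Some light-tail assumption is needed for a logarithmic threshold to work. Inequality~\eqref{eq:busy} below, and the fact that the unused service has mean $\epsilon$, need only integrable services. A server in $B$ wastes at least $(S_n-r)^+$ when $A=0$. Stability thus implies
\[
\mu_\Sigma\,\epsilon\ge(\wm\delta-\epsilon)\,\PP(A=0)\,\min_n\E(S_n-r)^+ .
\]
Suppose that $\delta>0$ is fixed and that $\PP(S_n>x)\ge cx^{-s}$ for all $n$ and $x\ge1$, where $s>2$. Then stability requires the polynomial threshold $r\ge c\,\epsilon^{-1/(s-1)}$.

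\section{Proofs}

Write $\LL f(q)=\E_qf(Q(1))-f(q)$ for the mean drift of $f$, and $u(q)=\E_q\sum_nU_n(0)$ for the mean unused service. We omit the argument $q$ when it is clear. Outside Section~\ref{sec:nec}, $r$ exceeds a large constant, and in particular $r\ge b$.

\begin{lemma}\label{lem:basis}
The following hold for every $r\ge1$.
\begin{enumerate}[(a)]
\item If the system is stable and $f(Q(t))$ has bounded increments, then $\E\LL f(\overline Q)=0$. In particular, $\lambda\,\E p_n(\overline Q)\le\mu_n$ and $\E u(\overline Q)=\epsilon$.
\item Suppose that $V\ge0$ is finite and $\LL V\le-aW+f$, where $a>0$ and $f\ge0$ is bounded. Then the system is stable and $a\,\E W(\overline Q)\le\E f(\overline Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), truncate $f$ to $[-L,L]$, use stationarity, and let $L\to\infty$ by dominated convergence. Then take $f=q_n$ and $f=W$. Part (b) is Foster's criterion with the usual moment bound~\cite[Chapters 11 and 14]{mt}, applied on the irreducible class of states reachable from the empty state.
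\end{proof}

The next lemma finds combinations of queues whose drift is easy to control. For a nonempty set $H\subseteq\NN$ with complement $F$, define
\[
y_n=\frac{q_n-r}{w_n},\qquad Z_n=y_n+\frac1{w(H)}\sum_{m\in F}(q_m-r).
\]
We take $H=\NN$ for Theorem~\ref{thm:suf}, and $H$ as in~\eqref{eq:HF} for Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:drifts}
For any servers $n$ and $h$,
\begin{align}
\LL(y_n-y_h)&\le\rho_h-\rho_n-\lambda\ind{h\in B,\,n\notin B}+C\ind{q_n<b}&&\text{if }y_n>y_h,\label{eq:pair}\\
\LL Z_n&\le\frac{\mu(H)}{w(H)}-\rho_n+Cu&&\text{if }n\notin B.\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
We have $\LL y_n=\lambda p_n/w_n-\rho_n+\E_qU_n/w_n$. If $y_n>y_h$, then $n\in B$ implies $h\in B$. So $p_n/w_n-p_h/w_h$ equals $-1/w(B)\le-1$ when $h\in B$ and $n\notin B$, and it is zero otherwise. This gives~\eqref{eq:pair}.

If $n\notin B$, then $p_n/w_n=\ind{B=\emptyset}$. In every state, $p(F)\le1-w(H)\ind{B=\emptyset}$. The two indicators cancel in $\LL Z_n$, which leaves $\LL Z_n\le(\lambda-\mu(F))/w(H)-\rho_n+Cu$. Finally, $\lambda-\mu(F)\le\mu(H)$.
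\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:nec}

Let $h$ minimize $\rho_n$. Then $\mu_\Sigma-\rho_h=\sum_nw_n(\rho_n-\rho_h)\ge\wm\delta$. In steady state, Lemma~\ref{lem:basis}(a) gives $\lambda w_h\PP(B=\emptyset)\le\mu_h$. Therefore
\begin{equation}\label{eq:busy}
\mu_\Sigma\,\PP(B\ne\emptyset)\ge\lambda-\rho_h\ge\wm\delta-\epsilon .
\end{equation}
Let $p_*=\min_n\PP(A=0,\,S_n\ge1)\ge c$. If $n\in B$, then $r$ consecutive slots with $A=0$ and $S_n\ge1$ waste at least one unit of service. The mean waste in $r$ stationary slots is $r\epsilon$, so $r\epsilon\ge p_*^{\,r}\,\PP(B\neq\emptyset)$. With~\eqref{eq:busy} and $r\ge1$, this yields
\[
\delta/\epsilon\le(1+\mu_\Sigma rp_*^{-r})/\wm\le e^{Cr}.
\]
Taking logarithms completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:suf}}\label{sec:suf}

Define the padded shortfalls $D_n=(r+b-q_n)^+$. A server in $B$ has $D_n>b$, so a batch cannot exhaust its shortfall. Hence, whenever $B(Q(t))\ne\emptyset$,
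\begin{equation}\label{eq:D}
D_n(t+1)\le D_n(t)+S_n(t)-A_n(t)\qquad\text{for all }n .
\end{equation}
Let $q^j$ be the state $q$ with its $j$th coordinate replaced by $+\infty$. An infinite queue stays infinite, never belongs to $B$ and wastes no service. Let $\tau$ be the first time $t\ge0$ with $B(Q(t))=\emptyset$, and $\sigma$ the first such time $t\ge1$. Define
\[
\Psi_j(q)=\E_{q^j}\sum_{0\le t<\tau}u(Q(t)),\qquad
\psi(q)=\ind{B(q)=\emptyset}\,\max_j\ \E_{q^j}\sum_{1\le t<\sigma}u(Q(t)).
\]
Thus $\psi(q)$ bounds the service lost in a spell of nonempty memory that starts from $q$ while some queue is very long.

Started from $q^j$, the sum $\sum_nD_n$ increases by at most $\sum_{n\ne j}S_n-A$ in each slot before $\tau$. This variable is bounded and has mean $\epsilon-\mu_j\le-c$. For a small constant $\gamma>0$, its moment generating function at $\gamma$ is therefore at most $e^{-c}$. It follows that $\PP_{q^j}(\tau\ge t)\le\exp(\gamma\sum_nD_n(0)-ct)$, and so $\Psi_j$ is finite. If $B(q)=\emptyset$, then $D_n(1)\le2b$ for all $n$, and hence
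\begin{equation}\label{eq:sigma}
\PP_{q^j}(\sigma>t)\le Ce^{-ct}.
\end{equation}

\begin{lemma}\label{lem:V0}
We have $\psi(q)\le C\exp(-c\min_nq_n)\ind{B=\emptyset}$. Moreover, there is a finite function $V_0\ge0$ with
\begin{equation}\label{eq:V0}
\LL V_0\le-2\epsilon W+\zeta_\epsilon-Wu+Cru+3NW\psi .
\end{equation}
\end{lemma}
\begin{proof}
Queues fall by at most $b$ per slot, so $u(Q(t))=0$ for $t\le\min_nq_n/b-1$. The first claim now follows from~\eqref{eq:sigma} and $u\le Nb$.

Let $X_j=(q_j-r-b)^+$. We claim that
\begin{equation}\label{eq:corr}
\LL(X_j\Psi_j)\le-X_ju+W\psi .
\end{equation}
If $q_j<r$, then $X_j=0$ both before and after the step, and~\eqref{eq:corr} holds. If $q_j\ge r$, then $q$ and $q^j$ have the same $B$, the same $u$ and the same one-step law of the coordinates other than $j$. There are two cases.
\begin{itemize}
\item If $B\ne\emptyset$, then $\LL\Psi_j=-u$ by the Markov property. Server $j$ receives nothing, so $X_j$ cannot increase. The drift is thus at most $-X_ju$.
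\item If $B=\emptyset$, then $\Psi_j=u=0$, and the drift is at most $(X_j+b)\psi\le W\psi$.
\end{itemize}
This proves~\eqref{eq:corr}. Expanding the square gives $\LL W^2\le-2\epsilon W+\zeta_\epsilon+2Wu+Cu$. Since $\sum_jX_j\ge W-N(r+b)$, the function $V_0=W^2+3\sum_jX_j\Psi_j$ satisfies~\eqref{eq:V0}.
\end{proof}

The term $W\psi$ matters mainly when some queue is near the threshold. The next lemma limits the time that a server in $H$ spends there. Its proof is in Appendix~\ref{app:near}.

\begin{lemma}\label{lem:near}
Let $H\ne\emptyset$ and $\delta_H=\max_{h\in H}\rho_h-\min_{n\in\NN}\rho_n$. For each $h\in H$ and $k\ge r$, there is a function $\Phi_{h,k}$ with $0\le\Phi_{h,k}\le Ck^2(W+r)^2$ and
\[
\LL\Phi_{h,k}\le-W\ind{B=\emptyset,\ Z_h\le k}+Ck^2(1+\delta_HW+Wu),
\]
where $C$ does not depend on $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Take $H=\NN$, so that $\delta_H=\delta$ and $Z_h=y_h\le q_h/\wm$. For suitable constants $C_1$ and $c_1$, Lemma~\ref{lem:V0} gives
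\[
3N\psi\le C_1\sum_{h\in\NN}\sum_{k=r}^\infty e^{-c_1k}\,\ind{B=\emptyset,\ Z_h\le k}.
\]
Indeed, it suffices to keep the term in which $h$ is a shortest queue and $k=\lceil q_h/\wm\rceil$. The function $V=V_0+C_1\sum_h\sum_{k\ge r}e^{-c_1k}\Phi_{h,k}$ is finite and nonnegative. Each step has finitely many outcomes, so $\LL$ may be applied term by term. With $K_2=2/c_1$,
\[
\LL V\le-2\epsilon W+\zeta_\epsilon-Wu+Cru+Ce^{-r/K_2}(1+\delta W+Wu).
\]
For $r\ge r_0$, the total coefficient of $Wu$ is nonpositive, and we drop this term. Lemma~\ref{lem:basis} then gives stability and, since $\E u(\overline Q)=\epsilon$, the bound~\eqref{eq:mean}. Under the final hypotheses of the theorem, $\epsilon r$, $e^{-r/K_2}$ and $\delta e^{-r/K_2}/\epsilon$ all tend to zero, which gives optimality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

From now on $w$ is fixed, $H$ and $F$ are given by~\eqref{eq:HF}, and Condition A holds. We first describe the solution of the convex program. The proof is in Appendix~\ref{app:kkt}.

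\begin{lemma}\label{lem:kkt}
We have $0<\theta<\infty$. There are a maximizer $\alpha$ of~\eqref{eq:theta} and a number $\beta\in(0,\theta]$ with the properties below, where for $n\in F$
\[
x_n=\frac{\varphi(\alpha_n)}{\varphi(\beta)},\qquad a_n=-\frac{\varphi'(\alpha_n)}{\varphi(\alpha_n)},\qquad d_n=\frac{\Lambda_n'(\alpha_n)}{a_n}.
\]
\begin{enumerate}[(a)]
\item $\alpha_n\le\beta$ for $n\ne1$, $\ \sum_{n\in F}x_n=|F|$, and $\sum_{n\in F}\Lambda_n(\alpha_n)+\log\varphi(\beta)=0$.
\item There is $\kappa>0$ such that the numbers $g_n=\min(d_n,\kappa x_n)$ satisfy
\[
\sum_{n\in F}g_n=1,\qquad g_1<d_1,\qquad \alpha_n(d_n-g_n)=0\ \ (n\ne1),\qquad(\kappa x_n-g_n)\log x_n=0\ \ (n\in F).
\]
\item $\Gamma_B(\beta,\dots,\beta)\le0$ for all nonempty $B\subseteq F$. If $\alpha^{(i)}$ is $\alpha$ with coordinates $1$ and $i$ exchanged, then $\Gamma_B(\alpha^{(i)})\le0$ whenever $i\in B\subseteq F$.
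\end{enumerate}
\end{lemma}

The next two propositions show that $\theta$ is the exponent of the lost capacity. They are proved in Sections~\ref{sec:up} and~\ref{sec:low}.

\begin{proposition}\label{prop:up}
There is a constant $M$ such that, for each $\theta'\in(0,\theta)$, all large $r$ and all small $\epsilon$, we have $\psi(q)\le e^{-\theta'r}$ whenever $q_h\ge Mr$ for all $h\in H$.
\end{proposition}

\begin{proposition}\label{prop:low}
Fix $K>0$ and $\theta'>\theta$. There is $T=O(r)$ such that the following holds for all large $r$ and all small $\epsilon$. From any state with $\max_{n\in F}q_n\le r+K$, some service is unused in the first $T$ slots with probability at least $e^{-\theta'r}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} We first show that, for some constant $K$, every stable system with small $\epsilon$ satisfies
\begin{equation}\label{eq:start}
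\PP\Big(\max_{n\in F}\overline Q_n\le r+K\Big)\ge c .
\end{equation}
Let $c_0=\min_{n\in F}\rho_n-\min_{n\in\NN}\rho_n>0$. By~\eqref{eq:Z}, $\LL Z_n\le-c_0+Cu$ for $n\in F\setminus B$. Consider the smoothed maximum $Z=L\log\sum_{n\in F}e^{Z_n/L}$. As a function of $(Z_n)_{n\in F}$, its Hessian has norm at most $1/L$, and its gradient is the probability vector $\xi$ with $\xi_n\propto e^{y_n/L}$. Thus $Z$ has increments bounded by $C$, and
\[
\LL Z\le\sum_{n\in F}\xi_n\LL Z_n+C/L .
\]
If $\max_Fq_n>r+K$, then $\xi(B\cap F)\le Ne^{-K/L}$. Choosing first $L$ and then $K$ large, we obtain
\[
\LL Z\le-c_0/2+Cu+C\ind{\max\nolimits_Fq_n\le r+K}.
\]
Lemma~\ref{lem:basis}(a) now gives~\eqref{eq:start}.

Suppose that the system is stable along a sequence $\epsilon\downarrow0$. Then $r\to\infty$ along this sequence, by Theorem~\ref{thm:nec}. The mean waste in $T$ stationary slots is $T\epsilon$. So for each $\theta'>\theta$, Proposition~\ref{prop:low} and~\eqref{eq:start} eventually give $T\epsilon\ge ce^{-\theta'r}$, with $T=O(r)$. Hence $\liminf r/\log(1/\epsilon)\ge1/\theta$ along the sequence. This proves part 1.

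\emph{Part 2.} Choose $\theta'\in(0,\theta)$ with $e^{-\theta'r}=o(\epsilon)$. For $n\in F$ and $h\in H$, let $Y_{nh}=y_n-y_h-r/\wm$. If $Y_{nh}>0$, then $y_n>y_h$ and $q_n>r$, so~\eqref{eq:pair} gives $\LL Y_{nh}\le-c_0$. The increments of $Y_{nh}$ are bounded. Hence, for a small constant $\gamma>0$,
\[
\LL e^{\gamma Y_{nh}}\le-ce^{\gamma Y_{nh}}+C\qquad\text{in every state.}
\]
Let $\Theta_{nh}=(W+C_2)e^{\gamma Y_{nh}}$. Since $W$ rises by at most $b$ per slot, for a large constant $C_2$ we have
\begin{equation}\label{eq:Theta}
\LL\Theta_{nh}\le(W+C_2)\LL e^{\gamma Y_{nh}}+Ce^{\gamma Y_{nh}}\le-cWe^{\gamma Y_{nh}}+C(W+1).
\end{equation}

Consider a state with $B=\emptyset$ that Proposition~\ref{prop:up} does not cover. Then $q_h<Mr$ for some $h\in H$, and $\psi\le Ce^{-cr}$ by Lemma~\ref{lem:V0}. If $Y_{nh}<\theta r/\gamma$ for all $n\in F$, then $Z_h\le k:=C_3r$ for a constant $C_3\ge1$. Otherwise $e^{-\theta r}e^{\gamma Y_{nh}}\ge1$ for some $n\in F$. Therefore, in every state,
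\[
\psi\le e^{-\theta'r}+Ce^{-cr}\sum_{h\in H}\ind{B=\emptyset,\ Z_h\le k}+Ce^{-\theta r}\sum_{n\in F,\,h\in H}e^{\gamma Y_{nh}} .
\]
With the same $c$ and a large constant $C_4$, let
\[
V=V_0+C_4e^{-cr}\sum_{h\in H}\Phi_{h,k}+C_4e^{-\theta r}\sum_{n\in F,\,h\in H}\Theta_{nh}.
\]
Here $\delta_H=0$. Combining~\eqref{eq:V0}, Lemma~\ref{lem:near} and~\eqref{eq:Theta} gives
\[
\LL V\le-(2\epsilon-Ce^{-\theta'r})W+\zeta_\epsilon+Cru-(1-Cr^2e^{-cr})Wu+Cr^2e^{-cr}+Ce^{-\theta r}.
\]
For small $\epsilon$, the coefficients of $W$ and $Wu$ are negative. By Lemma~\ref{lem:basis}, the system is stable and $(2-o(1))\,\epsilon\,\E W(\overline Q)\le\zeta+C\epsilon r+o(1)$. This proves part 2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}\label{sec:up}

Assume $B(q)=\emptyset$, and start the chain at $q^j$ for any $j$. By~\eqref{eq:sigma}, there is a constant $M_0$ such that the times $t>M_0r$ contribute at most $Ce^{-\theta r}$ to $\psi(q)$. Take $M=1+bM_0$. Then no server of $H$ enters $B$ by time $M_0r$. Below we consider only times up to $M_0r$, and $D$ denotes the vector $(D_n)_{n\in F}$.

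Let $\alpha'$ be $(\beta,\dots,\beta)$ or one of the vectors $\alpha^{(i)}$. If $\emptyset\ne B(Q(t))=B\subseteq F$, the chosen server is uniform on $B$, so~\eqref{eq:D} gives
\begin{equation}\label{eq:super}
\E\big[e^{\langle\alpha',D(t+1)\rangle}\mid Q(t)\big]\le e^{\langle\alpha',D(t)\rangle}\,e^{\Gamma_B(\alpha')+\eta_\epsilon}.
\end{equation}
Here $\eta_\epsilon\ge0$ accounts for replacing $A$ by $A^0$, and $\eta_\epsilon\to0$. Take $\alpha'=(\beta,\dots,\beta)$. By Lemma~\ref{lem:kkt}(c) and $D_n(1)\le2b$,
\begin{equation}\label{eq:beta}
\E\big[e^{\beta\sum_FD_n(s)};\ \sigma>s\big]\le Ce^{\eta_\epsilon s},\qquad s\ge1 .
\end{equation}

If $t<\sigma$ and $u(Q(t))>0$, then $Q_i(t)<b$ for some $i\in F$, and so $D_i(t)\ge r$. Let $s\in[1,t]$ be the time at which the current stay of $i$ in $B$ began. Then $D_i(s)\le2b$. All coordinates of $\alpha^{(i)}$ other than the $i$th are at most $\beta$, so
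\[
\langle\alpha^{(i)},D(s)\rangle\le2b\theta+\beta\sum_{n\in F}D_n(s),\qquad\langle\alpha^{(i)},D(t)\rangle\ge\theta r .
\]
For each fixed $s$, apply~\eqref{eq:super} with $\alpha'=\alpha^{(i)}$ from time $s$ to time $t$, on the event that $i$ stays in $B$. Lemma~\ref{lem:kkt}(c), Markov's inequality and~\eqref{eq:beta} give
\[
\PP(\sigma>t,\ Q_i(t)<b)\le\sum_{s=1}^te^{-\theta r}e^{\eta_\epsilon(t-s)}e^{2b\theta}\,\E\big[e^{\beta\sum_FD_n(s)};\ \sigma>s\big]\le Ct\,e^{\eta_\epsilon t-\theta r}.
\]
Summing over $i\in F$ and $t\le M_0r$ yields $\psi(q)\le Cr^2e^{-(\theta-\eta_\epsilon M_0)r}$. This is at most $e^{-\theta'r}$ for large $r$ and small $\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:low}

We build the chain from independent inputs, tilt those inputs, and show that typical tilted inputs force unused service.

\emph{Step 1: construction.} Give each server $n$ a Poisson process $\Pi_n$ of rate $w_n/w_1$ on an auxiliary time axis, and a sequence $A_{n,1},A_{n,2},\dots$ of copies of $A$. These objects and the services are all independent. The processes of the servers in $F$ have rate $1$. Call a server \emph{eligible} in slot $t$ if it is in $B$, or if $B=\emptyset$. Put $v(0)=0$, and let $v(t+1)$ be the first point after $v(t)$ that belongs to an eligible server. That server is chosen in slot $t$ and receives the next unused batch of its own sequence. By the memoryless property, this produces the JBT chain. Let $G_n(t)$ count the slots before $t$ in which $n$ is chosen. Then
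\begin{equation}\label{eq:count}
\sum_{n\in F}G_n(t)\le t,\qquad G_n(t)\le\Pi_n(v(t)).
\end{equation}

\emph{Step 2: change of measure.} Fix $\eta>0$ with $(1+\eta)^2\theta<\theta'$. In the notation of Lemma~\ref{lem:kkt}, let
\[
T=\Big\lceil\frac{(1+\eta)\,r}{a_1(d_1-g_1)}\Big\rceil,\qquad T'=(1+\eta)T .
\]
Define $\widetilde\PP$ by changing the following inputs for each $n\in F$, keeping all inputs independent.
\begin{itemize}
\item The first $\lceil T'\rceil$ services have law $e^{\alpha_ns-\Lambda_n(\alpha_n)}\PP(S_n=s)$, with mean $a_nd_n$.
\item The first $\lceil g_nT'\rceil$ batches have law $e^{-\alpha_na}\PP(A^0=a)/\varphi(\alpha_n)$, with mean $a_n$.
\item The process $\Pi_n$ has rate $x_n$ on $[0,\kappa T']$.
\end{itemize}
For small $\epsilon$ we have $\widetilde\PP\ll\PP$, because $\PP(A=a)/\PP(A^0=a)\to1$ on the support of $A^0$. As $r\to\infty$ and $\epsilon\to0$, the law of large numbers shows that $(T')^{-1}\log(d\widetilde\PP/d\PP)$ converges in $\widetilde\PP$-probability to
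\begin{align*}
I&=\sum_{n\in F}\Big[\alpha_na_nd_n-\Lambda_n(\alpha_n)-g_n\big(\alpha_na_n+\log\varphi(\alpha_n)\big)+\kappa(x_n\log x_n-x_n+1)\Big]\\
&=\sum_{n\in F}\alpha_na_n(d_n-g_n)-\Big[\sum_{n\in F}\Lambda_n(\alpha_n)+\log\varphi(\beta)\Big]+\sum_{n\in F}(\kappa x_n-g_n)\log x_n
=\theta a_1(d_1-g_1).
\end{align*}
The last two equalities use parts (a) and (b) of Lemma~\ref{lem:kkt}. Thus $IT'=(1+\eta)^2\theta r+O(1)$.

Let $\omega=r^{2/3}$. Let $\mathcal E$ be the event that, for all $n\in F$, $t\le T'$, $m\le g_nT'$ and $z\le\kappa T'$,
\[
\Big|\sum_{s<t}S_n(s)-a_nd_nt\Big|\le\omega,\qquad
\Big|\sum_{l\le m}A_{n,l}-a_nm\Big|\le\omega,\qquad
|\Pi_n(z)-x_nz|\le\omega,
\]
and that every subinterval of $[0,\kappa T']$ of length $\log^2r$ contains a point of each of the $N$ Poisson processes. Doob's inequality and a union bound give $\widetilde\PP(\mathcal E)\to1$. Hence $\PP(\mathcal E)\ge e^{-IT'-o(r)}\ge e^{-\theta'r}$ for large $r$ and small $\epsilon$.

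\emph{Step 3: the event $\mathcal E$ forces unused service.} Since $g_1=\kappa x_1$, we can fix $\kappa'\in(\kappa,(1+\eta)\kappa)$ so close to $\kappa$ that
\begin{equation}\label{eq:kappa}
a_1(d_1-\kappa'x_1)T\ge(1+\eta/2)\,r .
\end{equation}
In this step, constants may depend on $K$, $\eta$ and $\kappa'$. Suppose that $\mathcal E$ occurs and that no service is unused in the first $T$ slots. We claim that, for large $r$,
\begin{equation}\label{eq:v}
v(t)\le\kappa't+r^{3/4}\qquad\text{for all }t\le T .
\end{equation}
If not, let $t$ be the first time at which~\eqref{eq:v} fails. For $s<t$ we have $v(s)\le\kappa T'-\log^2r$, and hence $v(s+1)-v(s)\le\log^2r$. Consequently,
\[
v(t)\le\kappa T',\qquad t\ge r^{3/4}/\log^2r,\qquad v(t)-v(s)\ge\kappa'(t-s)\quad\text{for }s\le t .
\]
Fix $n\in F$, and let $s\le t$ be the smallest time such that $n\in B$ in all the slots $s,\dots,t-1$. Server $n$ is chosen at each of its points in $(v(s),v(t)]$, so
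\[
G_n(t)-G_n(s)\ge\kappa'x_n(t-s)-2\omega .
\]
If $s>0$, then $Q_n(s-1)\ge r\ge q_n-K$. As no service was unused, the batches received by $n$ before time $s$ total at least $a_nd_n(s-1)-\omega-K$. So either $G_n(s)>g_nT'\ge(1+\eta)g_nt$, or $G_n(s)\ge d_ns-C\omega$. The latter also holds if $s=0$. In every case,
\[
G_n(t)\ge\min\{d_n,\ \kappa'x_n,\ (1+\eta)g_n\}\,t-C\omega .
\]
The minimum is at least $g_n$, and it is strictly larger for $n=1$. Summing over $F$ and using~\eqref{eq:count} and $\sum_Fg_n=1$, we get $t\ge(1+c)t-C\omega$. Thus $t\le Cr^{2/3}$, which contradicts $t\ge r^{3/4}/\log^2r$. This proves~\eqref{eq:v}.

By~\eqref{eq:count} and~\eqref{eq:v}, $G_1(T)\le\kappa'x_1T+o(r)\le g_1T'$. Server $1$ therefore receives at most $a_1\kappa'x_1T+o(r)$ tasks, while it serves $a_1d_1T+o(r)$. By~\eqref{eq:kappa},
\[
Q_1(T)\le r+K-(1+\eta/2)r+o(r)<0,
\]
which is impossible. So on $\mathcal E$ some service is unused in the first $T$ slots. \qed

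\section{Conclusion}

For a fixed number of servers with bounded i.i.d.\ arrivals and services, JBT does not need the service rates to be heavy-traffic delay optimal. An error $\delta$ in its weights is paid for by a threshold of order $\log(1+\delta/\epsilon)$, up to a slowly diverging term, and a smaller order makes the system unstable. For a fixed error and under Condition A, instability and delay optimality meet at the single constant $1/\theta$.

We have not determined the exact constant when Condition A fails or when $\delta$ vanishes with $\epsilon$. In those cases Theorems~\ref{thm:nec} and~\ref{thm:suf} match only up to a constant factor. The behavior inside the window $r=(1/\theta+o(1))\log(1/\epsilon)$ also remains open.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:near}}\label{app:near}

We first control the states with $h\in B$. Let $R=\sum_n\big((y_n-y_h)^+\big)^2$. Apply the inequality $((z+\Delta)^+)^2\le(z^+)^2+2z^+\Delta+\Delta^2$ to each term, together with~\eqref{eq:pair} and the following facts.
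\begin{itemize}
\item We have $\rho_h-\rho_n\le\delta_H\le C$ and $(y_n-y_h)^+\le C(W+r)$.
\item If $q_n<b$, then $y_n<0$, so $(y_n-y_h)^+\le r/\wm$.
\item If $h\in B$ and $n\notin B$, then $y_n-y_h>q_n-r\ge0$.
\end{itemize}
This gives
\begin{equation}\label{eq:R}
\LL R\le-2\lambda\ind{h\in B}\sum_n(q_n-r)^++C(r+\delta_HW)\le-cW\ind{h\in B}+C(r+\delta_HW).
\end{equation}

Next let $f(z)=((2k-z)^+)^2$. In every state $Z_h\ge-Cr\ge-Ck$. Hence $0\le f(Z_h)\le C_0k^2$ for a constant $C_0$, and $-Ck\le f'(Z_h)\le0$. Since $\mu(H)/w(H)\le\rho_h+\delta_H$ and $Z_h$ has bounded increments, \eqref{eq:Z} gives
\[
\LL Z_h\le\delta_H+Cu+C\ind{h\in B}.
\]
Let $\Delta$ be the one-step increment of $Z_h$. By convexity, $f(Z_h+\Delta)-f(Z_h)-f'(Z_h)\Delta\ge0$. If $Z_h\le k$, this remainder equals $\Delta^2$, because $|\Delta|\le C\le r\le k$. If also $B=\emptyset$, then $\Delta\le-1$ on the event $\{A=0,\,S_h\ge1\}$, so $\E_q\Delta^2\ge c$. Therefore
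\[
\LL f(Z_h)\ge c\,\ind{B=\emptyset,\ Z_h\le k}-Ck\big(\delta_H+u+\ind{h\in B}\big).
\]
The function $\Phi'=W\,(C_0k^2-f(Z_h))$ is nonnegative. Since $W$ rises by at most $b$ per slot,
\begin{align*}
\LL\Phi'&\le-W\LL f(Z_h)+bC_0k^2\\
&\le-cW\ind{B=\emptyset,\ Z_h\le k}+CkW\big(\delta_H+u+\ind{h\in B}\big)+Ck^2 .
\end{align*}
Take $\Phi_{h,k}=C'\Phi'+C''kR$, where $C'=1/c$ for the constant $c$ in the last display. Choose $C''$ so large that~\eqref{eq:R} cancels the term in $W\ind{h\in B}$. As $r\le k$, both bounds of the lemma follow. \qed

\section{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}

The function $\varphi$ is strictly decreasing and log-convex. Sums of log-convex functions are log-convex, so each $\Gamma_B$ is convex. The feasible set is compact, because $\Lambda_n(a)\ge\mu_na$ and $\varphi\ge\PP(A^0=0)>0$. For small $a>0$,
\[
\Gamma_B(a,\dots,a)=-a\mu(H)+O(a^2)<0 .
\]
Thus $0<\theta<\infty$, and Slater's condition holds.

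(a) Take a maximizer $\alpha$, and let $z$ be the largest average of $\varphi(\alpha_n)$ over a set $B$ with $1\in B\subseteq F$. Then $\varphi(\theta)\le z<1$, so $z=\varphi(\beta)$ for some $\beta\in(0,\theta]$. The number $z$ is the unique solution of
\begin{equation}\label{eq:z}
\varphi(\theta)-z+\sum_{n\in F\setminus\{1\}}\big(\varphi(\alpha_n)-z\big)^+=0 .
\end{equation}
Replace $\alpha_n$ by $\min(\alpha_n,\beta)$ for each $n\ne1$. This leaves the terms of~\eqref{eq:z} unchanged, and hence also $z$, and it does not increase any $\Lambda_n(\alpha_n)$. The new vector is therefore a maximizer. For it, \eqref{eq:z} reads $\sum_Fx_n=|F|$. Finally, $\max_B\Gamma_B(\alpha)=\sum_F\Lambda_n(\alpha_n)+\log z$ must be zero, since otherwise $\alpha_1$ could be increased.

(b) The constraint for $B$ is active exactly when $\sum_{n\in B}x_n=|B|$. In that case
\[
\partial_n\Gamma_B(\alpha)=a_n\Big(d_n-\frac{x_n\ind{n\in B}}{|B|}\Big).
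\]
The Karush--Kuhn--Tucker conditions give nonnegative multipliers $\pi_B$ on the active sets such that $\sum_B\pi_B\,\partial_n\Gamma_B(\alpha)$ is positive for $n=1$, nonnegative for $n\ne1$, and zero if $n\ne1$ and $\alpha_n>0$. Normalize them to sum to one, and put
\[
\kappa=\sum_B\frac{\pi_B}{|B|},\qquad g_n=x_n\sum_{B\ni n}\frac{\pi_B}{|B|}.
\]
Then $\sum_Fg_n=1$ and $g_n\le\min(d_n,\kappa x_n)$. Moreover $g_1<d_1$, and $g_n=d_n$ if $n\ne1$ and $\alpha_n>0$.

Every active set contains $1$. It also contains every $n$ with $x_n>1$, since adding such an $n$ would raise the average above $z$. For these servers $g_n=\kappa x_n$, and every other server has $x_n=1$. Hence $(\kappa x_n-g_n)\log x_n=0$ for all $n\in F$. Finally, $\alpha_n=0$ implies $x_n>1$. So in all cases $g_n=\min(d_n,\kappa x_n)$.

(c) By (a) and Jensen's inequality, $\varphi\big(|F|^{-1}\sum_F\alpha_n\big)\le\varphi(\beta)$, so $\sum_F(\alpha_n-\beta)\ge0$. Convexity, Condition A and the bound $\alpha_n\le\beta$ for $n\ne1$ now give
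\[
\sum_{n\in F}\big(\Lambda_n(\alpha_n)-\Lambda_n(\beta)\big)\ge\sum_{n\in F}\Lambda_n'(\beta)(\alpha_n-\beta)\ge\Lambda_1'(\beta)\sum_{n\in F}(\alpha_n-\beta)\ge0 .
\]
By (a), it follows that $\Gamma_B(\beta,\dots,\beta)=\sum_F\Lambda_n(\beta)+\log\varphi(\beta)\le0$.

Since $\alpha_i\le\theta$ and $\Lambda_1-\Lambda_i$ is nondecreasing, $\Lambda_1(\alpha_i)+\Lambda_i(\theta)\le\Lambda_1(\theta)+\Lambda_i(\alpha_i)$. Let $i\in B\subseteq F$, and let $B'$ be the image of $B$ under the exchange of $1$ and $i$. Then $1\in B'$, and $\Gamma_B(\alpha^{(i)})\le\Gamma_{B'}(\alpha)\le0$. \qed

\end{document}
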